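\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\clip}{clip}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\J}{\mathcal J}

\title{Duality and DeepMartingale Expressivity for Optimal Switching:\\
A Short Proof by Girsanov Perturbation and Nested Sampling}
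\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Ye and Wong that neural dual bounds for optimal switching avoid the curse of dimensionality. In dimension $d$, accuracy $\varepsilon$ is reached with $cd^q\varepsilon^{-2}$ time steps and ReLU networks of size $cd^q\varepsilon^{-r}$. We first obtain their strong duality theorem from a telescoping sum. We then bound the time-discretization error of the optimal martingale by a Girsanov perturbation, which requires neither derivatives of the coefficients nor the regularity theory of backward SDEs. Finally, one sampling lemma produces networks for the value functions and for the martingale integrands. The argument uses fewer hypotheses than the original and gives an explicit exponent of $\varepsilon^{-1}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

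In an optimal switching problem, a controller moves between finitely many regimes, earns a reward that depends on the current regime, and pays for each move. Any policy bounds the value from below. Upper bounds come from letting the controller see the future and charging a martingale penalty for it. This idea was developed for optimal stopping in \cite{Rogers02,HK04} and for discrete-time control in \cite{Rogers07,BSS10}; see \cite{HY16} for switching systems.

Ye and Wong \cite{YW26}, building on their work on stopping \cite{YW25}, use penalties called \emph{DeepMartingales}, which are discrete stochastic integrals of neural networks. They prove strong duality \cite[Theorem~3.12]{YW26}. Their main expressivity theorem \cite[Theorem~4.16]{YW26} then shows that networks of polynomial size make the upper bound accurate. The proof has three parts. Duality is reached through iterated optimal stopping. The time step is controlled by \cite[Theorem~3.9]{YW25}, a version of Zhang's $L^2$-regularity theorem \cite{Zhang04} with explicit dependence on the dimension. The networks are built in two stages: first for the value functions, by an induction over push-forward measures with a quadrature for the running reward, and then for the integrands, following \cite[Theorems~4.26--4.28]{YW25}.

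We prove both theorems directly, using no result of \cite{YW26,YW25,Zhang04}. The outside tools are the basic theory of SDEs with Lipschitz coefficients, It\^o's representation theorem, Girsanov's theorem, and the Burkholder--Davis--Gundy (BDG) inequality.

Several ideas are borrowed. The duality argument is the ideal-penalty argument of \cite{Rogers07,BSS10}, and we claim no novelty for it. The rate in Theorem~\ref{thm:integration} is, in fixed dimension, due to Zhang \cite{Zhang04}. Its usual proof smooths the data and represents the integrand through the derivative of the flow and its inverse. Perturbing the Brownian motion by an adapted drift is Bismut's method \cite{Bismut81}; we have not seen it used in the way it is used here. The conditional-expectation formula for the discrete integrand comes from \cite{BBS09}. Nested sampling goes back at least to \cite{BG97}. Freezing a Monte Carlo estimator to obtain a network is the method of \cite{GHJW23}, applied to stopping in \cite{Gonon24}. Entire recursive estimators are frozen in \cite{HJKN20}, which also samples time integrals at random, and in \cite{JKK25} for Bellman equations.

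\medskip
\noindent\textbf{The simplifications are the following.}
\begin{itemize}
\item[(i)] We test the martingale integrand against processes with conditional mean zero on each time cell. A drift of this kind moves the state by only $O(\sqrt h)$, where $h$ is the mesh. Girsanov's theorem turns this into the sharp discretization bound.
\item[(ii)] We keep the networks random until the last step and estimate their errors pointwise. One lemma then covers running rewards, continuation values and integrands, with no quadrature and no auxiliary measures.
\item[(iii)] One clipping operation joins the networks of the different time steps and bounds their growth. Growth and depth need not be tracked through the induction.
\end{itemize}

Two conventions in \cite{YW26} must be made explicit, because the statements fail without them. The Doob martingale has to include the running reward (Remark~\ref{rem:doob}), and the initial state has to be polynomially bounded in $d$ (Remark~\ref{rem:sharp}).

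Section~\ref{sec:problem} sets up the problem, Section~\ref{sec:duality} treats duality, and Section~\ref{sec:deep} treats expressivity. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Notations}

Fix $T>0$, integers $N,J\ge1$, and a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\le T},\PP)$. Put $t_n:=nT/N$, $\J:=\{1,\dots,J\}$ and $\E_t:=\E[\,\cdot\mid\mathcal F_t]$. We write $|\cdot|$ for the Euclidean or Hilbert--Schmidt norm, $\|\cdot\|_p$ for the $L^p$ norm, and $D^*:=\sup_t|D_t|$ for a process $D$. The Hilbert space $\LL^2$ consists of the progressively measurable $\R^d$-valued processes with $\|H\|_{\LL^2}^2:=\E\int_0^T|H_u|^2du<\infty$. The set of martingales on the dates $t_n,\dots,t_N$ is $\mathcal M_{n,N}$, and $\Delta M_{t_m}:=M_{t_{m+1}}-M_{t_m}$.

We use the BDG inequality in the following form \cite[Theorem~1.1]{MR16}. There is a constant $\beta$, independent of $d$, such that every $\R^d$-valued martingale $M$ starting at $0$, in discrete or continuous time, satisfies
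\begin{equation}\label{eq:bdg}
\|M^*\|_p\le\beta\,\big\|[M]_T^{1/2}\big\|_p,\qquad p\in\{1,2,4\},
\end{equation}
where $[M]$ is the sum of the quadratic variations of the coordinates.

\section{Problem formulation}\label{sec:problem}

The data are progressively measurable running rewards $f^i$ with $\E\int_0^T|f^i(u)|\,du<\infty$, terminal rewards $\Phi^i\in L^1(\mathcal F_T)$, and switching costs $l_{ij}(t_n)\in L^1(\mathcal F_{t_n})$. As in \cite{YW26}, almost surely at each date,
\begin{equation}\label{eq:triangle}
l_{ii}=0,\qquad l_{ij}+l_{jk}>l_{ik}\quad\text{for } i\ne j,\ j\ne k.
\end{equation}

\paragraph{Regime decisions.}
Starting from regime $i$ at time $t_n$, the controller may switch once at each of the dates $t_n,\dots,t_{N-1}$. Let $\J_n^i$ be the set of sequences $j=(j_{n-1},\dots,j_{N-1})$ in $\J$ with $j_{n-1}=i$. For $m\ge n$, the entry $j_m$ is the regime held on $[t_m,t_{m+1})$. The total reward is
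\[
\Gamma_n(j):=\sum_{m=n}^{N-1}\Big(\int_{t_m}^{t_{m+1}}f^{j_m}(u)\,du-l_{j_{m-1}j_m}(t_m)\Big)+\Phi^{j_{N-1}}.
\]
A \emph{policy} is a random $j\in\J_n^i$ with $j_m$ measurable for $\mathcal F_{t_m}$, $m\ge n$. Listing the dates at which it changes and the regimes it moves to gives the equivalent description by stopping times. With $\mathcal D_n^i$ the set of policies, the value is
\[
\overline Y^i_{t_n}:=\esssup_{j\in\mathcal D_n^i}\E_{t_n}[\Gamma_n(j)].
\]

\paragraph{Dual upper bound.}
For $M\in(\mathcal M_{n,N})^J$ and $j\in\J_n^i$, set
\[
\widetilde U_n^{i,j}(M):=\Gamma_n(j)-\sum_{m=n}^{N-1}\Delta M^{j_m}_{t_m},
\qquad
\widetilde U_n^i(M):=\max_{j\in\J_n^i}\widetilde U_n^{i,j}(M).
\]

\section{Duality of the switching problem}\label{sec:duality}

Starting from $Y_N^i:=\Phi^i$, define backward in $n$
\begin{equation}\label{eq:bellman}
\xi_n^j:=\int_{t_n}^{t_{n+1}}f^j(u)\,du+Y_{n+1}^j,\qquad
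C_n^j:=\E_{t_n}[\xi_n^j],\qquad
Y_n^i:=\max_{j\in\J}\big(C_n^j-l_{ij}(t_n)\big).
\end{equation}
Let $\overline M^j$ be the martingale with $\overline M_0^j=0$ and $\Delta\overline M^j_{t_n}:=\xi_n^j-C_n^j$. Call a policy \emph{greedy} if each $j_m$ attains the maximum that defines $Y_m^{j_{m-1}}$. Always choosing the least maximizer gives one such policy.

\begin{theorem}[Strong duality]\label{thm:duality}
For $i\in\J$, $0\le n\le N$ and every greedy $j^*\in\mathcal D_n^i$, almost surely,
\begin{equation}\label{eq:duality}
\overline Y^i_{t_n}=Y_n^i=\widetilde U_n^{i,j^*}(\overline M)=\widetilde U_n^i(\overline M)
=\E_{t_n}\big[\widetilde U_n^i(\overline M)\big]
=\essinf_{M\in(\mathcal M_{n,N})^J}\E_{t_n}\big[\widetilde U_n^i(M)\big].
\end{equation}
Moreover, every $M\in(\mathcal M_{n,N})^J$ satisfies
\begin{equation}\label{eq:propagation}
\max_{i\in\J}\big|\widetilde U_n^i(M)-\overline Y^i_{t_n}\big|
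\le\sum_{m=n}^{N-1}\sum_{j\in\J}\big|\Delta M^j_{t_m}-\Delta\overline M^j_{t_m}\big|.
\end{equation}
\end{theorem}

In \cite{YW26}, \eqref{eq:duality} is stated for one particular rule $j^{i,n}$. Put $\mathcal R_m^i:=\max_{k\ne i}(Y_m^k-l_{ik}(t_m))$ for $m<N$, and $\mathcal R_N^i:=\Phi^i$. From $(n,i)$, that rule waits until the first maximizer $\tau$, over $n\le m\le N$, of
\begin{equation}\label{eq:rule}
\int_{t_n}^{t_m}f^i(u)\,du+\mathcal R_m^i-\overline M^i_{t_m}+\overline M^i_{t_n}.
\end{equation}
If $\tau<N$, it moves to the least maximizer $\iota$ in $\mathcal R^i_\tau$ and restarts from $(\tau,\iota)$. The next lemma shows that Theorem~\ref{thm:duality} covers this rule. It is not needed afterwards.

\begin{lemma}\label{lem:greedy}
The rule $j^{i,n}$ is a greedy policy.
\end{lemma}

\begin{remark}[The Doob martingale]\label{rem:doob}
Our $\overline M^i$ is the martingale part of $\overline Y^i_{t_n}+\int_0^{t_n}f^i(u)\,du$, the supermartingale in the supplement of \cite{YW26}. Section~3.1 of that paper displays the decomposition of $\overline Y^i$ alone, but the integral cannot be left out. Take $N=1$, $\Phi^i=0$, $l_{ij}=1_{\{i\ne j\}}$, and $f^i=W$, a Brownian motion. Then $\overline Y^i\equiv0$, while $\widetilde U_0^i(0)=\int_0^TW_u\,du\ne0$. The statement of their expressivity theorem does not involve $\overline M$ and is unaffected.
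\end{remark}

\section{DeepMartingale expressivity}\label{sec:deep}

Now let the filtration be the augmented filtration of a $d$-dimensional Brownian motion $W$, $d\ge3$, and let
\begin{equation}\label{eq:sde}
dX_t=\mu(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0=x_0\in\R^d.
\end{equation}
The rewards and costs are Borel functions $f^i(t,X_t)$, $\Phi^i(X_T)$ and $l_{ij}(t_n,X_{t_n})$. All these objects depend on $d$, whereas $T,N,J$ and the constants $c,q,r>0$ below do not. We write
\[
a\lesssim b\quad\text{if}\quad a\le c_0d^{q_0}b\quad\text{for constants $c_0,q_0$ depending only on } c,q,r,T,N,J.
\]

\subsection{Structural assumptions}

\begin{assumption}\label{ass:coeff}
For all $s,t,x,i,j$ and $n<N$:
\begin{itemize}
\item[(i)] $\mu(t,\cdot)$ and $\sigma(t,\cdot)$ are Lipschitz with constant $L:=c\sqrt{\log d}$;
\item[(ii)] $|\sigma(t,x)-\sigma(s,x)|\le cd^q(1+|x|)|t-s|^{1/2}$, and $|x_0|,\,|\mu(t,0)|,\,|\sigma(t,0)|\le cd^q$;
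\item[(iii)] $|g(0)|,\,\Lip g\le cd^q$ for $g\in\{f^i(t,\cdot),\Phi^i,l_{ij}(t_n,\cdot)\}$.
\end{itemize}
\end{assumption}

Let $X^{s,x}_t$ be the solution started from $x$ at time $s$, in a version continuous in $(t,x)$.

A \emph{network} is a function $a_I\circ\varrho\circ\dots\circ\varrho\circ a_1$, where the $a_\ell$ are affine and $\varrho(y)=y^+$ coordinatewise. The \emph{size} of a continuous function is the least number of nonzero weights and biases in such a representation, and is $\infty$ if there is none. The sets $\{\size\le m\}$ are $\sigma$-compact for locally uniform convergence, so size is a Borel function. A \emph{random network} is a random continuous function of almost surely finite size. Put $\Gr(g):=\sup_x|g(x)|/(1+|x|)$.

\begin{assumption}\label{ass:net}
For all $i,j$ and $n<N$:
\begin{itemize}
\item[(i)] $\E\,\size(x\mapsto X_t^{s,x})\le cd^q$ whenever $t_n\le s<t\le t_{n+1}$;
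\item[(ii)] for every $\delta\in(0,1]$, each of $f^i(\cdot,\cdot)$, $\Phi^i$ and $l_{ij}(t_n,\cdot)$ is everywhere within $\delta cd^q(1+|x|)$ of a network of size at most $cd^q\delta^{-r}$.
\end{itemize}
\end{assumption}

Apart from the bound on $x_0$, these conditions follow from Assumptions~4.6, 4.9 and~4.10 of \cite{YW26}. We do not need the growth, increment and depth bounds imposed there on the flow, or the growth, Lipschitz and H\"older bounds on the reward networks. We also allow $\sigma$ a Lipschitz constant of order $(\log d)^{1/2}$ instead of $(\log d)^{1/4}$. For affine $\mu$ and $\sigma$ the flow is affine in $x$ and has size at most $d(d+1)$, so Assumption~\ref{ass:net}(i) is automatic.

Set $V_N^i:=\Phi^i$ and, for $t_n\le s<t_{n+1}$,
\begin{equation}\label{eq:V}
\begin{aligned}
\xi_n^j(s,x)&:=\int_s^{t_{n+1}}f^j(u,X_u^{s,x})\,du+V^j_{n+1}(X^{s,x}_{t_{n+1}}),\\
V_n^i(x)&:=\max_{j\in\J}\big(\E[\xi_n^j(t_n,x)]-l_{ij}(t_n,x)\big).
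\end{aligned}
\end{equation}
By \eqref{eq:bellman} and the Markov property, $Y_n^i=V_n^i(X_{t_n})$.

\subsection{Numerical integration}

The following Gronwall estimate is the only place where the logarithmic bound on $L$ matters.

\begin{lemma}[Stability]\label{lem:stability}
Let $p\in\{1,2,4\}$, and let $A$ and $D$ be continuous adapted processes on $[s,T]$ with $D^*\in L^p$ and
\[
D_t=A_t+\int_s^tb_u\,du+\int_s^tv_u\,dW_u,\qquad |b_u|\le2L|D_u|,\quad|v_u|\le L|D_u|.
\]
Then $\|D^*\|_p\lesssim\|A^*\|_p$. Consequently,
\begin{equation}\label{eq:apriori}
\|(X^{s,x})^*\|_4\lesssim1+|x|,\qquad |V_n^i(0)|+\Lip V_n^i\lesssim1.
\end{equation}
\end{lemma}

Fix an integer $K\ge1$. Put $h:=T/(NK)$, $s_k:=kh$, $\Delta W_k:=W_{s_{k+1}}-W_{s_k}$, and $\mathcal K_n:=\{k:t_n\le s_k<t_{n+1}\}$. The orthogonal projection of $\LL^2$ onto the adapted step processes of this grid is
\[
(\Pi H)_t:=\frac1h\,\E_{s_k}\int_{s_k}^{s_{k+1}}H_u\,du,\qquad s_k\le t<s_{k+1}.
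\]

\begin{theorem}[Discretization error]\label{thm:integration}
Under Assumption~\ref{ass:coeff}, let $F:C([0,T];\R^d)\to\R$ be Lipschitz for the supremum norm, and write $F(X)=\E[F(X)]+\int_0^TZ_u\cdot dW_u$ with $Z\in\LL^2$. Then
\[
\|Z-\Pi Z\|_{\LL^2}\lesssim\Lip(F)\sqrt h.
\]
\end{theorem}

\subsection{Expressivity under ReLU activation}

One inequality contains all the network calculus we need. The construction is standard \cite{PV18}. The bound is linear in the sizes, so it passes to expectations.

\begin{lemma}[Composition]\label{lem:compose}
Let $\phi_1,\dots,\phi_m$ be networks with a common input and $\kappa$ outputs in total, and let $\psi$ be a network with $\kappa$ inputs. Then
\[
\size\big(\psi\circ(\phi_1,\dots,\phi_m)\big)\le2\size\psi+8\kappa\sum_{\ell=1}^m\size\phi_\ell.
\]
\end{lemma}

\begin{definition}
A function $g$ on $\R^d$ has \emph{order} $\alpha$ if there is a random network $\hat g$ with
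\[
\E\,\size\hat g\lesssim K^\alpha,\qquad
\|\hat g(x)-g(x)\|_2\lesssim\frac{1+|x|}{K}\quad\text{for all }x\in\R^d.
\]
As always, the implied constants do not depend on $K$ or $x$.
\end{definition}

\begin{lemma}[Sampling]\label{lem:sampling}
Let Assumptions~\ref{ass:coeff} and~\ref{ass:net} hold. Let $j\in\J$, $t_n\le s<t_{n+1}$, and let $\zeta$ be an $\mathcal F_T$-measurable random variable in $\R$ or $\R^d$ with $\|\zeta\|_4\le2\sqrt d$. Then
\[
G(x):=\E\big[\zeta\,\xi_n^j(s,x)\big]
\]
has order $r+4(N-n)$, uniformly in $s$ and $\zeta$.
\end{lemma}

The choice $\zeta=1$ gives the continuation values, and $\zeta=\Delta W_k/\sqrt h$ gives the discrete integrands. This leads to the main theorem, whose last assertion is \cite[Theorem~4.16]{YW26}.

\begin{theorem}[DeepMartingale expressivity]\label{thm:main}
Let Assumptions~\ref{ass:coeff} and~\ref{ass:net} hold. For every $K\ge1$ there are networks $\tilde z_n^j:\R^{1+d}\to\R^d$, $n<N$, $j\in\J$, such that the martingales
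\[
\widetilde M^j_{t_n}:=\sum_{m=0}^{n-1}\sum_{k\in\mathcal K_m}\tilde z_m^j(s_k,X_{s_k})\cdot\Delta W_k
\]
satisfy
\begin{equation}\label{eq:main}
\big\|\Delta\widetilde M^j_{t_n}-\Delta\overline M^j_{t_n}\big\|_2\lesssim K^{-1/2},\qquad
\size\tilde z_n^j\lesssim K^{r+4N+2},\qquad
\sup|\tilde z_n^j|\le\sqrt d\,K^2.
\end{equation}
In particular, there are $\tilde c,\tilde q>0$, independent of $d$, such that for every $\varepsilon\in(0,1]$ some $K\le\tilde c\,d^{\tilde q}\varepsilon^{-2}$ gives, for all $n<N$,
\begin{itemize}
\item[\textup{(i)}] $\big\|\max_{i\in\J}|\widetilde U_n^i(\widetilde M)-\overline Y^i_{t_n}|\,\big\|_2\le J(N-n)\varepsilon$;
\item[\textup{(ii)}] $\size\tilde z_n^j+\Gr(\tilde z_n^j(t,\cdot))\le\tilde c\,d^{\tilde q}\varepsilon^{-\tilde r}$ for all $j$ and $t$, where $\tilde r:=2r+8N+4$.
\end{itemize}
\end{theorem}

\begin{remark}[The initial state and the number of steps]\label{rem:sharp}
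The bound on $x_0$ is tacit in \cite{YW26} and explicit in \cite[Theorem~3.10]{YW25}, on which that paper relies. To see that it is needed, take $N=J=1$, $f=0$, $\Phi(x)=x^1$ (the first coordinate), and $dX_t=X_t\,dW_t^1$. All the other assumptions hold. The integrand of $\Phi(X_T)$ is the martingale $Z=(X^1,0,\dots,0)$. Hence every DeepMartingale $M$ with $K$ steps satisfies
\[
\|\widetilde U_0^1(M)-\overline Y_0^1\|_2^2\ge\|Z-\Pi Z\|_{\LL^2}^2
=|x_0^1|^2\sum_k\int_{s_k}^{s_{k+1}}(e^u-e^{s_k})\,du\ge\frac{|x_0^1|^2T^2}{2K}.
\]
The same example shows that the power $\varepsilon^{-2}$ in the bound on $K$ cannot be improved.
\end{remark}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:duality}}

\begin{proof}[Proof of Theorem~\ref{thm:duality}]
Put $g_m^{ik}:=Y_m^i-C_m^k+l_{ik}(t_m)\ge0$. By \eqref{eq:bellman},
\[
\int_{t_m}^{t_{m+1}}f^k(u)\,du-l_{ik}(t_m)-\Delta\overline M^k_{t_m}=Y_m^i-Y_{m+1}^k-g_m^{ik}.
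\]
Summing along any $j\in\J_n^i$ and using $Y_N^k=\Phi^k$ gives
\[
\widetilde U_n^{i,j}(\overline M)=Y_n^i-\sum_{m=n}^{N-1}g_m^{j_{m-1}j_m}.
\]
The sum is nonnegative and vanishes along $j^*$. Hence $\widetilde U_n^i(\overline M)=\widetilde U_n^{i,j^*}(\overline M)=Y_n^i$.

For a policy $j$ and any $M$, we have $\E_{t_m}[\Delta M^{j_m}_{t_m}]=\sum_k1_{\{j_m=k\}}\E_{t_m}[\Delta M^k_{t_m}]=0$. Thus $\E_{t_n}[\Gamma_n(j)]=\E_{t_n}[\widetilde U_n^{i,j}(M)]\le\E_{t_n}[\widetilde U_n^i(M)]$, and so
\[
Y_n^i=\E_{t_n}[\Gamma_n(j^*)]\le\overline Y^i_{t_n}\le\E_{t_n}\big[\widetilde U_n^i(M)\big].
\]
For $M=\overline M$ the two ends agree, which proves \eqref{eq:duality}. Finally, the right side of \eqref{eq:propagation} bounds $|\widetilde U_n^{i,j}(M)-\widetilde U_n^{i,j}(\overline M)|$ for every sequence $j$. It therefore bounds the difference of the maxima.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
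Fix a date before $T$ and omit it from the notation. By \eqref{eq:triangle},
$Y^k-l_{ik}=\max_j(C^j-l_{kj}-l_{ik})\le Y^i$, so $\mathcal R^i\le Y^i$. Since $C^k\le Y^k$ for all $k$, the strict inequality $\mathcal R^i<Y^i$ forces $Y^i=C^i$. Now \eqref{eq:rule} telescopes to
\[
Y_n^i-\sum_{\ell=n}^{m-1}(Y_\ell^i-C_\ell^i)-(Y_m^i-\mathcal R_m^i).
\]
Hence $\tau$ is the first $m\ge n$ with $Y_m^i=\mathcal R_m^i$. This is a stopping time, and staying in $i$ before it is greedy. At the date $\tau<N$, every $k\ne\iota$ satisfies
\[
Y^k-l_{\iota k}<Y^k-l_{ik}+l_{i\iota}\le Y^i+l_{i\iota}=Y^\iota.
\]
So $\mathcal R^\iota<Y^\iota$, and the rule makes no second switch at that date. Also $Y^\iota=C^\iota$, so $Y^i=C^\iota-l_{i\iota}$ and the switch is greedy.
\end{proof}

\subsection{Proofs for Section~\ref{sec:deep}}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
Cut $[s,T]$ into $m$ intervals of equal length $\lambda$, with $2L\lambda+\beta L\sqrt\lambda\le\frac12$. We can take $m=O(1+L^2)=O(\log d)$. Let $e_k$ be the $L^p$ norm of the supremum of $|D|$ over the $k$th interval. Splitting both integrals over these intervals and using \eqref{eq:bdg}, we get
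\[
e_k\le\|A^*\|_p+\tfrac12(e_1+\dots+e_k).
\]
By induction $e_k\le2^k\|A^*\|_p$, so $\|D^*\|_p\le2^{m+1}\|A^*\|_p\lesssim\|A^*\|_p$.

Taking $D=X^{s,x}$ and $A_t=x+\int_s^t\mu(u,0)\,du+\int_s^t\sigma(u,0)\,dW_u$ gives the first bound in \eqref{eq:apriori}. Taking $D=X^{s,x}-X^{s,y}$ and $A=x-y$ gives $\|(X^{s,x}-X^{s,y})^*\|_1\lesssim|x-y|$. The second bound follows from these two by backward induction in \eqref{eq:V}, since a maximum preserves a common Lipschitz bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:integration}]
The projection $\Pi$ maps bounded processes to bounded processes, so the bounded elements of $\ker\Pi$ are dense in $\ker\Pi$. By It\^o's isometry, it therefore suffices to prove
\begin{equation}\label{eq:test}
\langle Z,H\rangle_{\LL^2}=\E\Big[F(X)\int_0^TH_u\cdot dW_u\Big]\lesssim\Lip(F)\sqrt h
\end{equation}
for every bounded $H$ with $\Pi H=0$ and $\|H\|_{\LL^2}\le1$.

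\emph{Step 1: the drift generated by $H$ is small.}
Put $\sigma_u:=\sigma(u,X_u)$, and $\bar\sigma_u:=\sigma_{s_k}$ for $s_k\le u<s_{k+1}$. Assumption~\ref{ass:coeff} and \eqref{eq:apriori} give $\|\sigma^*\|_2\lesssim1$ and, through \eqref{eq:sde}, $\|X_u-X_{s_k}\|_2\lesssim\sqrt h$. Hence $\|\sigma_u-\bar\sigma_u\|_2\lesssim\sqrt h$. Set
\[
A_t:=\int_0^t\sigma_uH_u\,du,\qquad B_t:=\int_0^t\bar\sigma_uH_u\,du,\qquad
w_k:=\int_{s_k}^{s_{k+1}}|\bar\sigma_uH_u|\,du.
\]
By Cauchy--Schwarz, $\E(A-B)^*\lesssim\sqrt h$ and $\sum_kw_k^2\le h(\sigma^*)^2\int_0^T|H_u|^2du$. Because $\Pi H=0$, the sequence $(B_{s_k})_k$ is a martingale. On the $k$th cell, $B$ moves by at most $w_k$. Thus \eqref{eq:bdg} gives
\[
\E B^*\le\E\max_k|B_{s_k}|+\E\max_kw_k\le(\beta+1)\,\E\Big[\Big(\sum_kw_k^2\Big)^{1/2}\Big]
\le(\beta+1)\sqrt h\,\|\sigma^*\|_2.
\]
We conclude that $\E A^*\lesssim\sqrt h$.

\emph{Step 2: perturbation.}
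For $\theta>0$ with $\theta\sup|H|\le1$, let $X^\theta$ solve
\[
dX_t^\theta=\mu(t,X_t^\theta)\,dt+\sigma(t,X_t^\theta)\,(dW_t-\theta H_t\,dt),\qquad X_0^\theta=x_0.
\]
The coefficients are uniformly Lipschitz and of linear growth, so $(X^\theta)^*$ has all moments. The difference $D=X^\theta-X$ has the form in Lemma~\ref{lem:stability}, with $-\theta A$ in place of $A$ and
\[
v_u=\sigma(u,X_u^\theta)-\sigma(u,X_u),\qquad b_u=\mu(u,X_u^\theta)-\mu(u,X_u)-\theta v_uH_u.
\]
Therefore
\begin{equation}\label{eq:perturb}
\|F(X^\theta)-F(X)\|_p\lesssim\theta\,\Lip(F)\,\|A^*\|_p,\qquad p=1,2.
\end{equation}

\emph{Step 3: change of measure.}
Let $\mathcal E^\theta$ be the stochastic exponential of $\theta\int H\cdot dW$. Under the measure $\mathcal E_T^\theta\,d\PP$, the process $W-\theta\int H\,du$ is a Brownian motion. Uniqueness in law for \eqref{eq:sde} gives $\E[\mathcal E_T^\theta F(X^\theta)]=\E[F(X)]$. By \eqref{eq:perturb} with $p=1$ and Step~1,
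\[
\E\Big[F(X^\theta)\,\frac{\mathcal E_T^\theta-1}{\theta}\Big]
=\frac{\E[F(X)-F(X^\theta)]}{\theta}\lesssim\Lip(F)\sqrt h.
\]
Let $\theta\downarrow0$. Since $A^*\in L^2$, \eqref{eq:perturb} shows that $F(X^\theta)\to F(X)$ in $L^2$. Since $\E|\mathcal E_t^\theta-1|^2\le e^{\theta^2T\sup|H|^2}-1$, we also have
\[
\frac{\mathcal E_T^\theta-1}{\theta}=\int_0^T\mathcal E_u^\theta H_u\cdot dW_u\longrightarrow\int_0^TH_u\cdot dW_u\quad\text{in }L^2.
\]
This proves \eqref{eq:test}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compose}]
Let $S:=\sum_\ell\size\phi_\ell$. Each $\phi_\ell$ has a minimal representation with at most $1+S$ affine maps. Indeed, if a weight matrix vanishes, the function is constant and one affine map realizes it at no greater size.

Bring all the $\phi_\ell$ to a common depth by carrying each output $y$ forward as $(y^+,(-y)^+)$ and subtracting at the end. This at most doubles the existing entries and adds two entries per output and added layer. Placed side by side, the networks then have size at most $2S+2\kappa S\le4\kappa S$. Feeding the result into $\psi$ through the identity $y=y^+-(-y)^+$ at most doubles both sizes.
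\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
We show that if $V_{n+1}^j$ has order $\alpha\ge r$, then $G$ has order $\alpha+4$. Let $\hat V$ be a random network for $V_{n+1}^j$. Let $\hat f$ be the network for $f^j$ from Assumption~\ref{ass:net}(ii), with $\delta=1/K$. Let $\tau$ be uniform on $(s,t_{n+1})$. Take $W$, $\tau$ and $\hat V$ independent, and put
\[
\Psi(x):=\zeta\Big((t_{n+1}-s)\,\hat f(\tau,X_\tau^{s,x})+\hat V(X^{s,x}_{t_{n+1}})\Big).
\]
For each outcome, $\zeta$ and $\tau$ are constants. Lemma~\ref{lem:compose} and Assumption~\ref{ass:net}(i), averaged over $\tau$, show that $\Psi$ is a random network with $\E\,\size\Psi\lesssim K^\alpha$.

Let $\Psi_0$ be the same expression with $f^j$ and $V_{n+1}^j$ in place of $\hat f$ and $\hat V$. Then $\E[\Psi_0(x)]=G(x)$. With $\Lambda:=|\zeta|\,(1+(X^{s,x})^*)$, we have
\[
|\Psi_0(x)|\lesssim\Lambda,\qquad
\E\big[|\Psi(x)-\Psi_0(x)|^2\,\big|\,W,\tau\big]\lesssim\Lambda^2/K^2.
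\]
By H\"older's inequality and \eqref{eq:apriori}, $\|\Lambda\|_2\lesssim1+|x|$. Let $\hat G$ be the average of $K^2$ independent copies of $\Psi$. Bounding its bias and its standard deviation separately,
\[
\|\hat G(x)-G(x)\|_2\le\|\Psi(x)-\Psi_0(x)\|_2+\frac{\|\Psi(x)\|_2}{K}\lesssim\frac{1+|x|}{K}.
\]
Lemma~\ref{lem:compose}, with $m=K^2$ and $\kappa\le dK^2$, gives $\E\,\size\hat G\lesssim K^{\alpha+4}$. So $G$ has order $\alpha+4$.

Now argue backward in $n$. The functions $V_N^j=\Phi^j$ and $l_{ij}(t_n,\cdot)$ have order $r$ by Assumption~\ref{ass:net}(ii). The map $(a,b)\mapsto\max_j(a_j-b_j)$ on $\R^{2J}$ is a fixed Lipschitz network, because $\max(u,v)=u+(v-u)^+$. If every $V_{n+1}^j$ has order $\alpha\ge r$, the case $\zeta=1$, \eqref{eq:V} and Lemma~\ref{lem:compose} therefore show that every $V_n^i$ has order $\alpha+4$. Hence $V_{n+1}^j$ has order $r+4(N-n-1)$, and the lemma follows.
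\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $n$ and $j$, and let $k$ range over $\mathcal K_n$.

\emph{Step 1: the target.}
By \eqref{eq:apriori}, the variable $\xi_n^j$ of \eqref{eq:bellman} equals $F(X)$ for a functional with $\Lip F\lesssim1$. Let $Z$ be its integrand, so that $\Delta\overline M^j_{t_n}=\int_{t_n}^{t_{n+1}}Z_u\cdot dW_u$. The reward earned before $s_k$ is $\mathcal F_{s_k}$-measurable. It\^o's isometry and the Markov property thus give
\[
(\Pi Z)_{s_k}=h^{-1}\E_{s_k}[\Delta W_k\,\xi_n^j]=z_k(X_{s_k}),\qquad
z_k(x):=h^{-1}\E[\Delta W_k\,\xi_n^j(s_k,x)].
\]
By Cauchy--Schwarz, $|z_k(x)|\lesssim K^{1/2}(1+|x|)$. Apply Lemma~\ref{lem:sampling} with $\zeta=\Delta W_k/\sqrt h$ and multiply the output by $h^{-1/2}$. This gives random networks $\hat z_k$, defined on an auxiliary probability space, with
\[
\E\,\size\hat z_k\lesssim K^{r+4N},\qquad\|\hat z_k(x)-z_k(x)\|_2\lesssim K^{-1/2}(1+|x|).
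\]

\emph{Step 2: one bounded network for all time steps.}
For $a\ge0$, the network $\clip(y,a):=(y+a)^+-(y-a)^+-a^+$ projects $y\in\R$ onto $[-a,a]$. We apply it to vectors coordinatewise. The hat functions $\chi_k(t):=(1-|t-s_k|/h)^+$ are networks of size at most $9$, and $\sum_k\chi_k\le1$. Define
\[
\hat z(t,x):=\sum_k\clip\big(\hat z_k(x),K^2\chi_k(t)\big).
\]
Then $|\hat z|\le\sqrt d\,K^2$ everywhere. Lemma~\ref{lem:compose}, with $m=2K$ and $\kappa=K(d+1)$, gives $\E\,\size\hat z\lesssim K^{r+4N+2}$.

On the grid, $\hat z(s_k,x)=\clip(\hat z_k(x),K^2)$. For $a>0$, clipping is $1$-Lipschitz in $y$ and $|\clip(y,a)-y|\le|y|^2/a$. Hence
\[
\|\hat z(s_k,x)-z_k(x)\|_2\le\|\hat z_k(x)-z_k(x)\|_2+K^{-2}|z_k(x)|^2\lesssim K^{-1/2}(1+|x|)^2.
\]

\emph{Step 3: fixing the randomness.}
By Fubini's theorem and the fourth-moment bound in \eqref{eq:apriori}, the random variable
\[
\mathcal S:=\sum_kh\int_{\R^d}|\hat z(s_k,x)-z_k(x)|^2\,\PP(X_{s_k}\in dx)
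\]
satisfies $\E\,\mathcal S\lesssim1/K$. By Markov's inequality, there is an outcome of the auxiliary space at which both $\mathcal S$ and $\size\hat z$ are at most three times their means. Let $\tilde z_n^j$ be $\hat z$ at that outcome. It\^o's isometry and Theorem~\ref{thm:integration} give
\[
\big\|\Delta\widetilde M^j_{t_n}-\Delta\overline M^j_{t_n}\big\|_2
\le\mathcal S^{1/2}+\|Z-\Pi Z\|_{\LL^2}\le c_0d^{q_0}K^{-1/2},
\]
with $c_0,q_0\ge1$ independent of $d,K,n,j$. This proves \eqref{eq:main}.

Finally, take $K:=\lceil c_0^2d^{2q_0}\varepsilon^{-2}\rceil$. Each of the $J(N-n)$ terms on the right of \eqref{eq:propagation} then has $L^2$ norm at most $\varepsilon$, which gives (i). The last two bounds in \eqref{eq:main} give (ii).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBS09}
D.~Belomestny, C.~Bender, and J.~Schoenmakers, \emph{True upper bounds for Bermudan products via non-nested Monte Carlo}, Math. Finance, 19 (2009), pp.~53--71.

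\bibitem{Bismut81}
J.-M.~Bismut, \emph{Martingales, the Malliavin calculus and hypoellipticity under general H\"ormander's conditions}, Z. Wahrsch. Verw. Gebiete, 56 (1981), pp.~469--505.

\bibitem{BG97}
M.~Broadie and P.~Glasserman, \emph{Pricing American-style securities using simulation}, J. Econom. Dynam. Control, 21 (1997), pp.~1323--1352.

\bibitem{BSS10}
D.~B.~Brown, J.~E.~Smith, and P.~Sun, \emph{Information relaxations and duality in stochastic dynamic programs}, Oper. Res., 58 (2010), pp.~785--801.

\bibitem{Gonon24}
L.~Gonon, \emph{Deep neural network expressivity for optimal stopping problems}, Finance Stoch., 28 (2024), pp.~865--910.

\bibitem{GHJW23}
P.~Grohs, F.~Hornung, A.~Jentzen, and P.~von Wurstemberger, \emph{A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black--Scholes partial differential equations}, Mem. Amer. Math. Soc., 284 (2023), no.~1410.

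\bibitem{HK04}
M.~B.~Haugh and L.~Kogan, \emph{Pricing American options: A duality approach}, Oper. Res., 52 (2004), pp.~258--270.

\bibitem{HY16}
J.~Hinz and N.~Yap, \emph{Algorithms for optimal control of stochastic switching systems}, Theory Probab. Appl., 60 (2016), pp.~580--603.

\bibitem{HJKN20}
M.~Hutzenthaler, A.~Jentzen, T.~Kruse, and T.~A.~Nguyen, \emph{A proof that rectified deep neural networks overcome the curse of dimensionality in the numerical approximation of semilinear heat equations}, SN Partial Differ. Equ. Appl., 1 (2020), article~10.

\bibitem{JKK25}
A.~Jentzen, K.~Kleinberg, and T.~Kruse, \emph{Deep neural networks can provably solve Bellman equations for Markov decision processes without the curse of dimensionality}, arXiv:2506.22851, 2025.

\bibitem{MR16}
C.~Marinelli and M.~R\"ockner, \emph{On the maximal inequalities of Burkholder, Davis and Gundy}, Expo. Math., 34 (2016), pp.~1--26; arXiv:1308.2418.

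\bibitem{PV18}
P.~Petersen and F.~Voigtlaender, \emph{Optimal approximation of piecewise smooth functions using deep ReLU neural networks}, Neural Networks, 108 (2018), pp.~296--330.

\bibitem{Rogers02}
L.~C.~G.~Rogers, \emph{Monte Carlo valuation of American options}, Math. Finance, 12 (2002), pp.~271--286.

\bibitem{Rogers07}
L.~C.~G.~Rogers, \emph{Pathwise stochastic optimal control}, SIAM J. Control Optim., 46 (2007), pp.~1116--1132.

\bibitem{YW25}
J.~Ye and H.~Y.~Wong, \emph{DeepMartingale: Duality of the optimal stopping problem with expressivity and high-dimensional hedging}, arXiv:2510.13868, 2025.

\bibitem{YW26}
J.~Ye and H.~Y.~Wong, \emph{Duality and DeepMartingale for high-dimensional optimal switching: Computable upper bounds and approximation-expressivity guarantees}, arXiv:2604.08080, 2026.

\bibitem{Zhang04}
J.~Zhang, \emph{A numerical scheme for BSDEs}, Ann. Appl. Probab., 14 (2004), pp.~459--488.

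\end{thebibliography}
\end{document}
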